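\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newcommand{\nats}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathop{\mathbf{F}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\hyltl}{\mathrm{HyperLTL}}
\newcommand{\so}{\mathrm{Hyper^2LTL}}
\newcommand{\smallest}{{\curlyvee}}
\newcommand{\largest}{{\curlywedge}}
\newcommand{\pol}{{\bowtie}}
\newcommand{\mm}{\mathrm{Hyper^2LTL_{mm}}}
\newcommand{\mmmax}{\mathrm{Hyper^2LTL_{mm}^{\largest}}}
\newcommand{\mmmin}{\mathrm{Hyper^2LTL_{mm}^{\smallest}}}
\newcommand{\mmpol}{\mathrm{Hyper^2LTL_{mm}^{\pol}}}
\newcommand{\lfpmm}{\mathrm{lfp\text{-}Hyper^2LTL_{mm}}}
\newcommand{\ap}{\mathrm{AP}}
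\newcommand{\prop}{\mathtt{p}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\tin}{\mathbin{\triangleright}}
\newcommand{\shift}{\rightsquigarrow}
\newcommand{\pnf}{\mathit{pnf}}
\newcommand{\num}{\mathit{num}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\rich}{\mathit{rich}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\arith}{\mathit{ar}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\step}{\mathrm{step}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Short Proofs for the Complexity of\\ Fragments of Second-Order HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of the three theorems of Regaud and Zimmermann on satisfiability, finite-state satisfiability, and model-checking for fragments of second-order HyperLTL. All lower bounds come from one encoding of arithmetic and need only one atomic proposition.
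\end{abstract}

\section{Introduction}

$\hyltl$~\cite{CFKMRS} relates several executions of a system by quantifying over traces. To express common knowledge and asynchronous hyperproperties as well, Beutner et al.~\cite{BFFM} added quantifiers over sets of traces and obtained the logic~$\so$. They also identified two fragments:
\begin{itemize}
  \item In $\mm$, a set quantifier ranges over the minimal or over the maximal solutions of a formula, its guard. Admitting only one of the two polarities yields $\mmmin$ and $\mmmax$.
  \item In $\lfpmm$, each guard defines a least fixed point.
\end{itemize}

Frenkel and Zimmermann~\cite{FZ} proved that satisfiability, finite-state satisfiability, and model-checking for $\so$ and $\mm$ are equivalent to truth in third-order arithmetic. They also introduced closed-world semantics, under which only subsets of the model are quantified. Regaud and Zimmermann~\cite{RZ} then solved the remaining cases, shown in Table~\ref{table_results}. The two papers have since been combined in a journal article~\cite{FRZ}. Our comparisons refer to the proofs as given in~\cite{RZ}.

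For a single polarity, those proofs reduce from full $\so$, whose hardness is taken from~\cite{FZ}. The reduction labels traces by the members of an auxiliary uncountable language, and defines that language by a separate second-order formula for each polarity. For least fixed points, the lower bounds adapt an implementation of addition and multiplication in $\hyltl$ by Fortin et al.~\cite{FKTZ}. The upper bounds use Skolem functions for satisfiability, a separate translation for model-checking, and a simulation of transition systems within the logic for finite-state satisfiability.

\subsection{Our Contributions}

We prove all results in Table~\ref{table_results} by direct reductions from and to arithmetic, without using any earlier theorem about hyperlogics. With one proposition, traces are infinite binary words. The lower bounds then follow from three observations about prepending a bit to a word.
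\begin{enumerate}
  \item The relation ``$t'$ is $t$ with some zeros prepended'' defines addition. Since sets of numbers can be quantified, multiplication needs no implementation of its own (Lemma~\ref{lem_arith}).
  \item Choosing one trace from each pair~$\set{0t,1t}$ encodes an arbitrary set of traces~$t$. Distinct choices are incomparable, so each is both minimal and maximal. One guard without set quantifiers therefore serves both polarities and both semantics (Lemma~\ref{lem_guard}).
  \item A model that contains $0^\omega$ and is closed under prepending bits contains all traces as soon as it satisfies one comprehension axiom (Lemma~\ref{lem_comp}) or comes from a transition system (Lemma~\ref{lem_koenig}).
\end{enumerate}
All upper bounds come from one translation into arithmetic, in which only the description of the model depends on the problem. None of the constructions listed above is needed.

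\begin{table}[h]
  \centering
  \caption{The results of~\cite{RZ} reproved here. T2A and T3A denote polynomial-time equivalence to truth in second- and third-order arithmetic. Entries without a qualification hold under both semantics.}
  \label{table_results}
  \smallskip
  \begin{tabular}{llll}
    Logic & Satisfiability & Finite-state satisfiability & Model-checking\\
    \midrule
    $\mmmax$ & T3A (Thm.~\ref{thm_mm}) & T3A (Thm.~\ref{thm_mm}) & T3A (Thm.~\ref{thm_mm})\\
    $\mmmin$ & T3A (Thm.~\ref{thm_mm}) & T3A (Thm.~\ref{thm_mm}) & T3A (Thm.~\ref{thm_mm})\\
    $\lfpmm$ & $\Sigma^2_1$-complete (Thm.~\ref{thm_sat}, & T2A (Thm.~\ref{thm_fs}) & T2A (Thm.~\ref{thm_fs})\\
     & standard semantics) & &
  \end{tabular}
\end{table}

Several ideas are inherited. Marking traces to make sets incomparable, letting the model play the role of an existential third-order variable, and using that the traces of a transition system form a closed set all occur in~\cite{RZ}; see also~\cite{FKTZ,Mittal,RZQ}. Forcing all traces into the model by comprehension is due to Frenkel and Zimmermann~\cite{FZ}, and our derivations are a linear form of their witness trees, as used in~\cite{RZ}. Our fixed point resembles the closure under stuttering in~\cite{BFFM}, where minimality and maximality are also expressed by plain set quantifiers. Defining multiplication from addition through divisibility is classical, cf.~\cite{JRobinson,RRobinson}, as is Tarski's definition of truth.

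\section{Preliminaries}

Let $\ap$ be a nonempty finite set of propositions. A trace is an element of $(2^\ap)^\omega$. A transition system~$\tsys$ is a finite directed graph without dead ends, with a set of initial vertices and a labeling of the vertices by subsets of $\ap$. The label sequences of its infinite paths from initial vertices form the set~$\traces(\tsys)$.

\subparagraph*{\boldmath$\so$.}
Formulas are generated by
\[
\phi ::= \exists X.\ \phi \mid \forall X.\ \phi \mid \exists \pi\in X.\ \phi \mid \forall \pi\in X.\ \phi \mid \psi
\qquad
\psi ::= \prop_\pi \mid \neg\psi \mid \psi\vee\psi \mid \X\psi \mid \psi\U\psi,
\]
where $\prop\in\ap$, $\pi$ is a trace variable, and $X$ is a set variable, ranging over sets of traces. At position~$i$, the formula~$\prop_\pi$ holds if $\prop$ is in letter~$i$ of the trace assigned to $\pi$; $\X\psi$ holds if $\psi$ holds at $i+1$; and $\psi_1\U\psi_2$ holds if $\psi_2$ holds at some $j\ge i$ and $\psi_1$ holds at all $k$ with $i\le k<j$. Evaluation starts at position~$0$. The other connectives, $\F$ (eventually), and $\G$ (always) are derived.

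Two set variables are never bound: $X_a$ denotes the set of all traces and $X_d$ denotes the model. A sentence has no other free variables. We write $T\models\phi$ if $\phi$ holds when $X_d$ denotes $T$, and $\tsys\models\phi$ for $\traces(\tsys)\models\phi$. We abbreviate $\G\bigwedge_{\prop\in\ap}(\prop_\pi\leftrightarrow\prop_{\pi'})$ by $\pi=\pi'$, and $\exists\pi'\in X.\ \pi'=\pi$ by $\pi\tin X$.

We often write quantifiers below Boolean connectives. For such a sentence~$\phi$, we obtain $\pnf(\phi)$ as follows: rename the bound variables apart, push negations past the quantifiers, move the quantifiers to the front in order of occurrence, and put a dummy quantifier~$\exists\pi\in X_d$ first. Moving a quantifier is sound when its range is nonempty. So $\pnf(\phi)$ is false on $\emptyset$, and it agrees with $\phi$ on each nonempty $T$ over which no quantifier of $\phi$ has an empty range. The same applies to the guarded quantifiers introduced below, which are moved together with their guards.

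\subparagraph*{Closed-World Semantics.}
The semantics above is the standard one. Under closed-world semantics, $X_a$ is not allowed and only subsets of the model are considered as values of set variables.

\subparagraph*{Arithmetic.}
Second-order arithmetic quantifies over natural numbers and over subsets of $\nats$. Third-order arithmetic also quantifies over subsets of $2^\nats$. After naming subterms, all atoms have the form $x+y=z$, $x\cdot y=z$, $x<y$, $x\in A$, or $A\in\mathcal{A}$. Equality is definable, and a constant~$n$ has a definition of size polynomial in $\log n$. The class~$\Sigma^2_1$ consists of the sets $\set{n \mid \exists\mathcal{Y}_1\cdots\exists\mathcal{Y}_k.\ \theta(n,\mathcal{Y}_1,\ldots,\mathcal{Y}_k)}$, where the $\mathcal{Y}_j$ are third-order variables and $\theta$ has no third-order quantifier.

As in~\cite{RZ}, equal subformulas are shared when measuring size. For the truth problems this is immaterial: by a standard abbreviation trick (see~\cite{Avigad,BJ}), a sentence of arithmetic can be turned in polynomial time into an equivalent one of the same order that is written out as a string, with connectives $\neg,\wedge,\vee$.\footnote{List the subformulas bottom-up as $\chi_1,\ldots,\chi_m$, with variables~$\bar v$, and let $P_d(i,\bar v)$ mean that $1\le i\le d$ and $\chi_i$ holds at $\bar v$. We build $V_d(i,b,\bar v)$, saying that $b\in\set{0,1}$ is the truth value of $P_d(i,\bar v)$. Let $V_0$ be $b=0$. For $d>0$, write $V_d$ in prenex form with a bounded number of atoms~$P_{d-1}(i_s,\bar v_s)$. In the matrix, quantify their truth values~$b_s$ existentially and check them by $\forall j,c,\bar w.\ (\bigvee_s (j,c,\bar w)=(i_s,b_s,\bar v_s))\rightarrow V_{d-1}(j,c,\bar w)$. As $V_{d-1}$ occurs once in $V_d$, the length of $V_m$ is polynomial.} In lower bounds, all formulas of arithmetic are written out in this way.

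\subparagraph*{Problem Statement.}
For a sentence~$\phi$, \emph{satisfiability} asks whether $T\models\phi$ for some set~$T$ of traces, and \emph{finite-state satisfiability} asks whether $\tsys\models\phi$ for some transition system~$\tsys$. \emph{Model-checking} asks whether $\tsys\models\phi$ for a given $\tsys$.

\section{\boldmath$\mm$}

This section treats the two fragments with a single polarity. The translations from and to arithmetic developed here are reused in Section~\ref{sec_lfp}.

\subsection{Syntax and Semantics}

In $\mm$, set quantifiers have the form $\exists(X,\pol,\gamma)$ or $\forall(X,\pol,\gamma)$, where $\pol\in\set{\smallest,\largest}$ and the guard~$\gamma$ is again a $\mm$ formula. A solution of $\gamma$ is a value of $X$ that makes $\gamma$ true; under closed-world semantics, it must also be a subset of the model. The quantifier ranges over the $\subseteq$-minimal solutions if $\pol=\smallest$, and over the $\subseteq$-maximal ones if $\pol=\largest$. The fragment~$\mmpol$ uses only the polarity~$\pol$.

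\subsection{Satisfiability, Finite-State Satisfiability, and Model-Checking}

\begin{theorem}
\label{thm_mm}
For each of $\mmmax$ and $\mmmin$, and under each of the two semantics, satisfiability, finite-state satisfiability, and model-checking are polynomial-time equivalent to truth in third-order arithmetic. Hardness holds for $X_a$-free sentences over one proposition.
\end{theorem}

In all lower bounds, let $\ap=\set{\prop}$. We identify traces with the words in $\Omega=\set{0,1}^\omega$, and these with subsets of $\nats$. We have $\Omega=\traces(\tsys_\Omega)$ for the system~$\tsys_\Omega$ with two initial vertices, labeled $0$ and $1$, and all four edges. A number~$n$ is represented by the numeral~$1^n0^\omega$. We use the abbreviations
\begin{align*}
\pi'=0\pi &\quad\text{for}\quad \neg\prop_{\pi'}\wedge\G(\prop_\pi\leftrightarrow\X\prop_{\pi'}), &
\num(x) &\quad\text{for}\quad \prop_x\U\G\neg\prop_x,\\
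\pi'=1\pi &\quad\text{for}\quad \phantom{\neg}\prop_{\pi'}\wedge\G(\prop_\pi\leftrightarrow\X\prop_{\pi'}), &
\bit(x,\pi) &\quad\text{for}\quad \prop_x\U(\neg\prop_x\wedge\prop_\pi),
\end{align*}
and $1\pi\tin X$ for $\exists\pi'\in X.\ \pi'=1\pi$. The formula~$\num(x)$ says that the trace~$x$ is a numeral. If $x$ is the numeral of $n$, then $\bit(x,\pi)$ says that $\pi(n)=1$.

We first express arithmetic without regard to the syntax of the fragments. A \emph{word formula} is built with Boolean connectives and plain quantifiers $\exists\pi,\forall\pi,\exists X,\forall X$ from three kinds of atoms: quantifier-free $\so$ formulas, atoms~$\pi\in X$, and \emph{shift atoms}~$\pi\shift\pi'$, which mean that $\pi'=0^k\pi$ for some $k\ge0$. When a word formula is evaluated in $T\subseteq\Omega$, trace variables range over $T$ and set variables over all subsets of $T$.

\begin{lemma}
\label{lem_arith}
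A formula~$\theta$ of third-order arithmetic can be translated in polynomial time into a word formula~$\theta^*$ that is equivalent to $\theta$ when evaluated in $\Omega$. The set variables and set quantifiers of $\theta^*$ are the third-order variables and quantifiers of $\theta$.
\end{lemma}

\begin{proof}
We begin by eliminating multiplication. A number is a multiple of $x$ if and only if it belongs to every subset of $\nats$ that contains $0$ and is closed under adding $x$. Next, $q(x)=x(x+1)$ is the unique number whose multiples are exactly the common multiples of $x$ and $x+1$, also for $x=0$. Finally,
\[
x\cdot y=z \quad\text{if and only if}\quad q(x+y)=q(x)+q(y)+z+z.
\]
So each multiplication atom can be replaced by a fixed second-order formula over $+$, $<$, and $\in$.

Now read third-order variables as set variables and all others as trace variables, and relativize the number quantifiers to $\num$. Keep the atoms~$A\in\mathcal{A}$. Replace $x\in A$ by $\bit(x,A)$, $x<y$ by $\F(\neg\prop_x\wedge\prop_y)$, and $x+y=z$ by
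\[
\exists\pi.\ x\shift\pi \wedge \G\neg(\prop_y\wedge\prop_\pi)\wedge\G(\prop_z\leftrightarrow(\prop_y\vee\prop_\pi)).
\]
This says that the interval~$[0,z)$ is the disjoint union of $[0,y)$ and some interval~$[k,k+x)$. Counting elements gives $x+y=z$, and for the converse we take $k=y$.
\end{proof}

To apply Lemma~\ref{lem_arith}, we must force the model to be $\Omega$. Call $T\subseteq\Omega$ \emph{rich} if $0^\omega\in T$ and $0t,1t\in T$ for all $t\in T$. A rich set contains $w0^\omega$ for every finite word~$w$. The first of the following word sentences expresses richness, and the second is a comprehension axiom:
\begin{align*}
\theta_\rich &= (\exists\pi.\ \G\neg\prop_\pi)\wedge\forall\pi.\ \exists\pi_0.\ \exists\pi_1.\ \pi_0=0\pi\wedge\pi_1=1\pi,\\
\theta_\comp &= \forall X.\ \exists\pi.\ \forall x.\ \num(x)\rightarrow(x\in X\leftrightarrow\bit(x,\pi)).
\end{align*}

\begin{lemma}
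\label{lem_comp}
A rich set~$T$ satisfies $\theta_\comp$ if and only if $T=\Omega$.
\end{lemma}

\begin{proof}
Clearly $\Omega$ satisfies $\theta_\comp$. Conversely, let $t\in\Omega$. As $T$ contains all numerals, we can instantiate $X$ with $\set{1^n0^\omega\mid t(n)=1}$. The only possible witness for $\pi$ is then $t$, so $t\in T$.
\end{proof}

Next, we replace plain set quantifiers by guarded ones. Intuitively, a guarded set makes a choice between $0t$ and $1t$, and this choice tells us whether $t$ belongs to the set being represented.

\begin{lemma}
\label{lem_guard}
Let $\pol\in\set{\smallest,\largest}$. A word sentence~$\theta$ without shift atoms can be translated in polynomial time into an $X_a$-free $\mmpol$ sentence whose models, under either semantics, are exactly the rich sets satisfying $\theta$.
\end{lemma}

\begin{proof}
Let $\pi\sim\pi'$ abbreviate $\X\G(\prop_\pi\leftrightarrow\prop_{\pi'})$, i.e., equality up to the first bit, and consider the guard
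\[
\gamma(X)=\forall\pi\in X_d.\ \exists\pi'\in X.\ \forall\rho\in X.\ \exists\rho'\in X_d.\ \pi'\sim\pi\wedge(\rho\sim\pi\rightarrow\rho=\pi')\wedge\rho=\rho'.
\]
Over a nonempty model~$T$, its solutions are the \emph{transversals}: the subsets of $T$ that contain exactly one trace from each $\sim$-class of $T$. Transversals exist, they are nonempty, and none properly contains another. Hence, for both polarities and both semantics, a quantifier guarded by $\gamma$ ranges over exactly the transversals.

In $\theta_\rich\wedge\theta$, replace each trace quantifier~$Q\pi$ by $Q\pi\in X_d$, each set quantifier~$QX$ by $Q(X,\pol,\gamma(X))$, and each atom~$\pi\in X$ by $1\pi\tin X$. Then apply $\pnf$, which is sound because no range is empty over a nonempty model. Since $\theta_\rich$ has no set variables, its translation still says that $T$ is rich.

So let $T$ be rich. The translated atoms treat a transversal~$S$ as the set~$\set{t\in T\mid 1t\in S}$. Every $R\subseteq T$ arises in this way. Indeed, the pairs~$\set{0t,1t}$ with $t\in T$ are distinct $\sim$-classes of $T$; from such a pair pick $1t$ if $t\in R$ and $0t$ otherwise, and from each remaining class pick any element. Thus the guarded quantifiers range over representatives of exactly the subsets of $T$. By induction on subformulas, $\theta$ and its translation have the same truth value in $T$.
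\end{proof}

For the upper bounds, we write the semantics down in arithmetic. Here $\ap=\set{0,\ldots,\ell-1}$ is arbitrary. We identify a trace~$t$ with $\set{\ell\cdot i+\prop\mid\prop\in t(i)}$, which is a bijection between traces and subsets of $\nats$. Trace variables and set variables thereby become second- and third-order variables.

\begin{lemma}
\label{lem_upper}
Fix one of the two semantics. From a $\mm$ sentence~$\phi$ and a formula~$\delta(\pi)$ of arithmetic, possibly with parameters, one can compute in polynomial time a formula~$\phi_\delta$ of third-order arithmetic expressing that $\set{t\mid\delta(t)}$ is a model of $\phi$.
\end{lemma}

\begin{proof}
Let $\mem_Z(\pi)$ be true for $Z=X_a$, let it be $\delta(\pi)$ for $Z=X_d$, and let it be $\pi\in Z$ otherwise. We write $\chi[u/v]$ for $\exists v.\ v=u\wedge\chi$, so that $\chi$ is shared and not copied. The translation~$\arith$ uses a free variable~$i$ for the current position. It commutes with $\neg$ and $\vee$, and
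\begin{align*}
\arith(\prop_\pi) &= (\ell\cdot i+\prop\in\pi),\\
\arith(\X\psi) &= \exists j.\ j=i+1\wedge\arith(\psi)[j/i],\\
\arith(\psi_1\U\psi_2) &= \exists j\ge i.\ \arith(\psi_2)[j/i]\wedge\forall k.\ (i\le k<j\rightarrow\arith(\psi_1)[k/i]),\\
\arith(\exists\pi\in Z.\ \phi') &= \exists\pi.\ \mem_Z(\pi)\wedge\arith(\phi'),\\
\arith(\exists(X,\smallest,\gamma).\ \phi') &= \exists X.\ \arith(\gamma)\wedge\neg(\exists X'\subsetneq X.\ \arith(\gamma)[X'/X])\wedge\arith(\phi'),
\end{align*}
with $X'$ fresh. For $\largest$ the inclusion is reversed, and universal quantifiers are dual. Under closed-world semantics, we also require all elements of $X$ and $X'$ to satisfy $\delta$. Each clause restates the semantics of its operator and adds polynomially many subformulas, so we can take $\phi_\delta=\arith(\phi)[0/i]$.
\end{proof}

Let $\langle\tsys\rangle$ be the binary description of $\tsys$, read as a number. There is a first-order formula~$\mathit{sys}(e)$ saying that $e$ describes a transition system over $\ap$, as this is decidable. Since a path is a sequence of numbers, there is a second-order formula~$\mathit{tr}(e,\pi)$ saying that this system has a path from an initial vertex with trace~$\pi$. Our three problems are now expressed as follows:
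\begin{align}
&\text{satisfiability:} && \exists\mathcal{T}.\ \phi_\delta && \text{with } \delta(\pi)=(\pi\in\mathcal{T}),\label{eq_sat}\\
&\text{finite-state satisfiability:} && \exists e.\ \mathit{sys}(e)\wedge\phi_\delta && \text{with } \delta(\pi)=\mathit{tr}(e,\pi),\label{eq_fs}\\
&\text{model-checking:} && \exists e.\ e=\langle\tsys\rangle\wedge\phi_\delta && \text{with } \delta(\pi)=\mathit{tr}(e,\pi).\label{eq_mc}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm_mm}]
The sentences (\ref{eq_sat})--(\ref{eq_mc}) give the upper bounds. For the lower bounds, let $\theta$ be a sentence of third-order arithmetic. In $\theta_\comp\wedge\theta^*$, replace each shift atom~$\pi\shift\pi'$ by
\[
\forall X.\ \big(\pi\in X\wedge\forall\rho.\ \forall\rho'.\ ((\rho\in X\wedge\rho'=0\rho)\rightarrow\rho'\in X)\big)\rightarrow\pi'\in X,
\]
which is equivalent to it in $\Omega$. Lemma~\ref{lem_guard} turns the result into a sentence~$\phi$ of the desired fragment. By Lemma~\ref{lem_comp}, the only possible model of $\phi$ is $\Omega=\traces(\tsys_\Omega)$. By Lemma~\ref{lem_arith}, this is a model if and only if $\theta$ is true. So the truth of $\theta$ is equivalent to each of the following: $\phi$ is satisfiable, $\phi$ is finite-state satisfiable, and $\tsys_\Omega\models\phi$.
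\end{proof}

\section{The Least Fixed Point Fragment of \boldmath$\mm$}
\label{sec_lfp}

Two further facts suffice for this fragment. A shift atom is a least fixed point, which gives the lower bounds. Membership in a least fixed point has a finite derivation, which gives the upper bounds.

\subsection{Syntax and Semantics}

Consider a $\mmmin$ sentence whose prefix binds the set variables $Y_1,\ldots,Y_k$ in this order, interleaved with trace quantifiers. It belongs to $\lfpmm$ if the guard of each $Y_j$ has the form
\begin{equation}
\label{eq_guard}
\sigma_1\tin Y_j\wedge\cdots\wedge\sigma_n\tin Y_j\wedge\forall\rho_1\in Z_1.\ \cdots\forall\rho_r\in Z_r.\ (\psi^\step\rightarrow\rho_m\tin Y_j).
\end{equation}
Here $n\ge0$, $1\le m\le r$, and $Z_1,\ldots,Z_r\in\set{X_a,X_d,Y_1,\ldots,Y_j}$. The \emph{seeds}~$\sigma_1,\ldots,\sigma_n$ are trace variables bound before $Y_j$, and $\psi^\step$ is a quantifier-free formula over $\rho_1,\ldots,\rho_r$ and the trace variables bound before $Y_j$.

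The solutions of (\ref{eq_guard}) include the set of all traces and are closed under arbitrary intersections. So there is a least solution, and it is the value of $Y_j$ whether the quantifier is existential or universal. In an $X_a$-free sentence all these values are subsets of the model. Closed-world semantics therefore amounts to considering only $X_a$-free sentences.

\subsection{Satisfiability under Standard Semantics}

\begin{theorem}
\label{thm_sat}
Under standard semantics, the satisfiability problem for $\lfpmm$ is $\Sigma^2_1$-complete. Hardness holds for sentences over one proposition.
\end{theorem}

Let $W\in\set{X_a,X_d}$. Let $\theta$ be a word formula without set quantifiers whose only free variable, if any, is a set variable~$X$. We obtain $\theta^W$ by replacing each quantifier~$Q\pi$ by $Q\pi\in W$, each atom~$\pi\in X$ by $1\pi\tin X_d$, and each shift atom~$\pi\shift\pi'$ by
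\[
\exists(Y,\smallest,\gamma_\pi).\ \pi'\tin Y,
\qquad\text{where}\quad
\gamma_\pi=\pi\tin Y\wedge\forall\rho\in Y.\ \forall\rho'\in W.\ (\rho'=0\rho\rightarrow\rho'\tin Y).
\]

\begin{lemma}
\label{lem_shift}
The sentence~$\pnf(\theta^W)$ belongs to $\lfpmm$, and its models are the nonempty models of $\theta^W$. If $W$ denotes $\Omega$, i.e., if $W=X_a$ or $T=\Omega$, then $T\models\theta^W$ if and only if $\theta$ holds in $\Omega$ with $X=\set{t\mid 1t\in T}$.
\end{lemma}

\begin{proof}
The guard~$\gamma_\pi$ has the form~(\ref{eq_guard}), and its seed~$\pi$ is bound before $Y$. Its least solution contains $\pi$, so no range is empty over a nonempty model. If $W$ denotes $\Omega$, then the least solution is $\set{0^k\pi\mid k\ge0}$, so each replacement preserves truth values.
\end{proof}

For the upper bound, we remove the third-order quantifiers from Lemma~\ref{lem_upper}.

\begin{lemma}
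\label{lem_deriv}
If $\phi$ is an $\lfpmm$ sentence and $\delta$ has no third-order quantifiers, then the formula~$\phi_\delta$ of Lemma~\ref{lem_upper} can be constructed in polynomial time without third-order quantifiers.
\end{lemma}

\begin{proof}
Rename the bound variables of $\phi$ apart. Fix $j$ and values for the trace variables bound before $Y_j$. Together with the model, these determine the values of $Y_1,\ldots,Y_j$. A \emph{derivation} is a finite sequence of pairs~$(t,Z)$, with $t$ a trace and $Z\in\set{X_a,X_d,Y_1,\ldots,Y_j}$, in which each pair satisfies one of these conditions:
\begin{itemize}
  \item $Z=X_a$, or $Z=X_d$ and $\delta(t)$ holds.
  \item $Z=Y_h$ and $t$ is the value of a seed of $Y_h$.
  \item $Z=Y_h$ and, writing the guard of $Y_h$ as in (\ref{eq_guard}), there are earlier pairs $(t_1,Z_1),\ldots,(t_r,Z_r)$ such that $t=t_m$ and $\psi^\step$ holds with $t_1,\ldots,t_r$ for $\rho_1,\ldots,\rho_r$.
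\end{itemize}
We claim that $t$ is in the value of $Z$ if and only if $(t,Z)$ occurs in some derivation. The ``if'' direction is an induction along the derivation. The converse is clear for $X_a$ and $X_d$, and we prove it for $Y_h$ by induction on $h$. Finitely many derivations can be concatenated and then extended by the third condition. Together with the induction hypothesis, this shows that the traces~$t$ for which $(t,Y_h)$ occurs in a derivation form a solution of the guard of $Y_h$. This solution contains the least one.

Using a pairing function, a derivation is coded by a single subset of $\nats$. The three conditions quantify only over indices and traces, and $\psi^\step$ is expressed by $\arith(\psi^\step)[0/i]$. So ``$(\pi,Y_j)$ occurs in a derivation'' is a formula of polynomial size without third-order quantifiers. Besides $\pi$, its free variables are among the parameters of $\delta$ and the trace variables bound before $Y_j$. Use it as $\mem_{Y_j}(\pi)$ in the proof of Lemma~\ref{lem_upper}, and let $\arith$ skip the set quantifiers.
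\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sat}]
For hardness, let $L\in\Sigma^2_1$. We may assume $L=\set{n\mid\exists\mathcal{Y}.\ \theta(n,\mathcal{Y})}$ with a single third-order variable. Indeed, $A\in\mathcal{Y}_j$ can be replaced by $0^j1A\in\mathcal{Y}$, as the maps~$A\mapsto0^j1A$ are definable injections with disjoint images. Given $n$, let $\theta_n=\exists x.\ x=n\wedge\theta(x,\mathcal{Y})$ and compute $\phi_n=\pnf((\theta_n^*)^{X_a})$, which takes polynomial time. By Lemmas~\ref{lem_arith} and~\ref{lem_shift}, the models of $\phi_n$ are the nonempty sets~$T$ for which $\theta(n,\set{t\mid 1t\in T})$ is true. Every $\mathcal{Y}\subseteq\Omega$ is obtained from a nonempty set, namely from $T=\set{0^\omega}\cup\set{1t\mid t\in\mathcal{Y}}$. Hence $\phi_n$ is satisfiable if and only if $n\in L$.

For membership, (\ref{eq_sat}) and Lemma~\ref{lem_deriv} show that $\phi$ is satisfiable if and only if $\exists\mathcal{T}.\ \phi_\delta$ is true, where $\phi_\delta$ is a formula of second-order arithmetic with the additional predicate~$\mathcal{T}$. It remains to express this by one formula that works for all $\phi$. Code each pair consisting of a formula in this language and a finite assignment covering its free variables by a subset of $\nats$, and consider the statement
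\begin{quote}
there are $\mathcal{T}$ and a set~$\mathcal{S}$ of such pairs that obeys Tarski's truth conditions relative to $\mathcal{T}$ and contains $(\phi_\delta,\emptyset)$.
\end{quote}
The truth conditions are the finitely many usual clauses for atoms, connectives, and quantifiers. For example, $(\exists A.\ \chi,\alpha)\in\mathcal{S}$ if and only if $(\chi,\alpha[A\mapsto B])\in\mathcal{S}$ for some $B\subseteq\nats$. They quantify only over numbers and subsets of $\nats$. By induction on formulas, they hold exactly when $\mathcal{S}$ is the set of true pairs. Finally, the map~$\phi\mapsto\phi_\delta$ is computable and thus first-order definable. So the statement is a $\Sigma^2_1$ definition of satisfiability.
\end{proof}

\subsection{Finite-State Satisfiability and Model-Checking}

\begin{theorem}
\label{thm_fs}
For $\lfpmm$, finite-state satisfiability and model-checking are both polynomial-time equivalent to truth in second-order arithmetic. Hardness holds for $X_a$-free sentences over one proposition, so the result holds under both semantics.
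\end{theorem}

The lower bounds can use neither $X_a$ nor $\theta_\comp$. For transition systems, however, richness alone is enough.

\begin{lemma}
\label{lem_koenig}
If $\traces(\tsys)$ is rich, then $\traces(\tsys)=\Omega$.
\end{lemma}

\begin{proof}
Let $t\in\Omega$. For each prefix~$w$ of $t$ we have $w0^\omega\in\traces(\tsys)$. So the finite paths that start in an initial vertex and are labeled by a prefix of $t$, together with the empty path, form an infinite, finitely branching tree. By K\H{o}nig's lemma it has an infinite branch, which is a path with trace~$t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fs}]
With Lemma~\ref{lem_deriv}, the sentences (\ref{eq_fs}) and (\ref{eq_mc}) belong to second-order arithmetic, which gives the upper bounds. Conversely, let $\theta$ be a sentence of second-order arithmetic, and consider the $X_a$-free $\lfpmm$ sentence
\[
\phi=\pnf\big((\theta_\rich\wedge\theta^*)^{X_d}\big).
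\]
Its models are rich, so $\tsys\models\phi$ implies $\traces(\tsys)=\Omega$ by Lemma~\ref{lem_koenig}. By Lemmas~\ref{lem_arith} and~\ref{lem_shift}, we have $\Omega\models\phi$ if and only if $\theta$ is true. Hence the truth of $\theta$ is equivalent both to the finite-state satisfiability of $\phi$ and to $\tsys_\Omega\models\phi$.
\end{proof}

\begin{remark}
Regaud and Zimmermann observe that their $\Sigma^2_1$ lower bound needs only one fixed point. The same can be arranged in Theorems~\ref{thm_sat} and~\ref{thm_fs}. Bring the formula given by Lemma~\ref{lem_arith} into prenex form, let $\pi_s\shift\pi_s'$ for $1\le s\le r$ be its shift atoms, and let $M$ be its matrix with the $s$-th shift atom replaced by $\prop_{\beta_s}$ for a fresh $\beta_s$. When $W$ denotes $\Omega$, the matrix is equivalent to
\[
\exists\beta_1\in W.\ \cdots\exists\beta_r\in W.\ \forall\sigma\in W.\ \exists(Y,\smallest,\gamma_\sigma).\ M\wedge\bigwedge\nolimits_{s}\big(\sigma=\pi_s\rightarrow(\prop_{\beta_s}\leftrightarrow\pi_s'\tin Y)\big).
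\]
The remaining quantifiers and atoms are translated as before.
\end{remark}

\end{document}
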